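# Minimax rates for conditional average treatment effects under double dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**: Dimension reduction is a common way to estimate conditional average treatment effects from observational data, but it is not known how much of the curse of dimensionality it can remove. We study the model in which the propensity score, the two prognostic scores and the conditional effect each depend on their own linear subspace, and the covariate density is smooth and unknown. For every position of the four subspaces and all Hölder exponents of these functions, we determine the minimax rate up to logarithmic factors. The rate depends on the subspaces only through the dimensions of their intersections. It can be faster than the usual regression rate on the central mean subspace of the effect. We also determine the rate when the subspaces are unknown, without any condition that makes them estimable. Not knowing them can cost a power of the sample size. The two dimensions that then govern the rate can be selected from the data one at a time, but not jointly.

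*Key words*: adaptation; central mean subspace; imputation; multiple index model; U-statistic.

## 1 Introduction

The conditional average treatment effect $\tau(x)$ is the difference between two prognostic scores, the mean outcomes $\mu_1(x)$ and $\mu_0(x)$ under treatment and control. In an observational study, its estimation must also account for the propensity score $\pi(x)$. Fully nonparametric estimation is slow even for a moderate number $p$ of covariates.

One line of work lets these functions depend on a few linear indices (Song et al., 2017; Luo et al., 2017; Liang and Yu, 2022). Huang and Yang (2020) proposed a double dimension reduction. They estimate the central mean subspaces of $\mu_0$ and $\mu_1$, impute the missing outcomes, and then estimate the central mean subspace of $\tau$. Their weighted variants also reduce $\pi$. Their aim was to remove as much of the curse of dimensionality as possible. Under strong smoothness and nonsingularity conditions, their estimator converges at the rate of a kernel regression on the indices of $\tau$, and estimating the subspaces has no first-order effect. Their analysis does not say whether this rate is best, or what can be achieved when the nuisance functions are rough.

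A second line of work concerns optimality. Let $\pi$, $\mu_0$ and $\tau$ have Hölder smoothness $\alpha$, $\beta$ and $\gamma$. Building on Robins et al. (2008, 2009), and under conditions on the covariate density, Kennedy et al. (2024) found the minimax rate
$$n^{-1/(2+p/\gamma)}+n^{-1/[1+p/(2\gamma)+p/\{2(\alpha+\beta)\}]}.\tag{1}$$
Hou and Li (2026) proved the lower bound under a uniform design and showed that rough designs can be harder. Liu and Neykov (2026) treated global losses. These results use no index structure. Kim (2026) attained the regression rate for a known low-dimensional representation of $\tau$ when the prognostic scores lie in a reproducing kernel Hilbert space. For isotropic smoothness this requires $\beta>p/2$.

In this article we solve the minimax problem for the double dimension reduction model. Suppose that $\pi,\mu_0,\mu_1,\tau$ depend on $x$ through subspaces $S_\pi,S_0,S_1,S_\tau$, and put
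$$d=\max_{a=0,1}\dim(S_\tau\cap S_a),\qquad w=\dim(S_\tau\cap S_0\cap S_1),\qquad r=\dim(S_\pi\cap S_0\cap S_1).\tag{2}$$
For $\gamma\ge\alpha+\beta$ the minimax rate is, up to logarithms,
$$n^{-1/(2+d/\gamma)}+n^{-1/[1+w/(2\gamma)+r/\{2(\alpha+\beta)\}]}.\tag{3}$$
Thus the three occurrences of $p$ in (1) are the dimensions of three different intersections, and no structural dimension appears. Theorem 1 proves (3) and also covers $\gamma<\alpha+\beta$, where the intersection of all four subspaces enters. Theorem 2 treats unknown subspaces with given bounds on $d$ and $r$, in which case $w$ is replaced by $d$. Theorem 3 shows that this loss can occur even when only the orientation of the subspaces is unknown, and that $d$ and $r$ cannot both be selected from the data without loss.

Our estimator repeatedly imputes the potential outcomes and updates the effect. It uses a second-order correction of the kind introduced by Robins et al. (2008). The main new step is to average the kernels along directions in which the regression functions are constant. This leaves the bias unchanged, while the variance becomes that of a problem whose dimension is the dimension of an intersection. The subspaces are never estimated.

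## 2 Methodology

### 2.1 Preliminaries

We observe $n$ independent copies of $O=(X,A,Y)$, where $X\in\mathbb R^p$, $A\in\{0,1\}$ and $Y=Y(A)$. Let $\pi(x)=\mathrm{pr}(A=1\mid X=x)$, $\mu_a(x)=\mathrm E\{Y(a)\mid X=x\}$ and $\tau=\mu_1-\mu_0$. Write $\mathbb B_s$ for the closed ball of radius $s$ about the origin. Fix $p$, exponents $\alpha,\beta,\kappa>0$ and $\gamma\ge\beta$, and a constant $L\ge4$ that exceeds both the volume of $\mathbb B_2$ and its reciprocal.

**Assumption 1.** $\{Y(0),Y(1)\}$ is independent of $A$ given $X$.

**Assumption 2.** $|Y|\le1$. On $\mathbb B_2$, $X$ has a density $f\ge1/L$, and $1/L\le\pi\le1-1/L$.

**Assumption 3.** On $\mathbb B_2$, the functions $\pi,\mu_0,\mu_1,\tau,f$ have Hölder norms at most $L$, of respective orders $\alpha,\beta,\beta,\gamma,\kappa$.

We say that a model $\mathcal P$ has *minimax exponent* $\theta$ if there are $c,C>0$ such that, for all large $n$,
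$$cn^{-\theta}\le\inf_{\hat\tau}\sup_{P\in\mathcal P}\mathrm E|\hat\tau(0)-\tau(0)|\le\inf_{\hat\tau}\sup_{P\in\mathcal P}\mathrm E\sup_{\mathbb B_1}|\hat\tau-\tau|\le(\log n)^Cn^{-\theta}.$$

### 2.2 Dimension reduction on four regression functions

Let $P_S$ be the orthogonal projection on a subspace $S$, and let $Q_S=I-P_S$. A function $g$ is *carried* by $S$ if $g(x)=g(P_Sx)$ on $\mathbb B_2$. The central mean subspace of Cook and Li (2002) is the smallest subspace that carries a regression function.

A *configuration* is any quadruple $\mathbf S=(S_\pi,S_0,S_1,S_\tau)$ of subspaces. Let $\mathcal P(\mathbf S)$ consist of the laws that satisfy Assumptions 1–3 and for which $\pi,\mu_0,\mu_1,\tau$ are carried by the corresponding subspaces. Define $d,w,r$ by (2), and let $k=\dim(S_\pi\cap S_0\cap S_1\cap S_\tau)$. Put
$$F(s_1,s_2)=r\min(s_1,s_2)+(w-k)\min(s_2,1/\gamma)+k\min\{\max(s_1,s_2),1/\gamma\},$$
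$$\rho(r,w,k)=\max_{s_1,s_2\ge0,\ \alpha s_1+\beta s_2=1}F(s_1,s_2),\qquad\theta(\mathbf S)=\min\left\{\frac1{2+d/\gamma},\ \frac2{2+\rho(r,w,k)}\right\}.\tag{4}$$
We always have
$$\rho(r,w,k)\le w/\gamma+r/(\alpha+\beta).\tag{5}$$
When $\gamma\ge\alpha+\beta$, the choice $s_1=s_2$ gives equality, and $n^{-\theta(\mathbf S)}$ has the order (3).

When the subspaces are unknown, directions that nearly coincide are counted as shared. Fix $\sigma\in(0,1]$, and let $\dim_\sigma(V_1,\dots,V_j)$ be the number of eigenvalues of $Q_{V_1}+\dots+Q_{V_j}$ that are smaller than $\sigma$. Then
$$\dim(V_1\cap\dots\cap V_j)\le\dim_\sigma(V_1,\dots,V_j)\le\min_i\dim V_i.\tag{6}$$
For given subspaces, the first inequality is an equality once $\sigma$ is small enough.

For integers $0\le d,r\le p$, let $\mathcal C(d,r)$ be the set of configurations with
$$\dim_\sigma(S_\tau,S_a)\le d\quad(a=0,1),\qquad\dim_\sigma(S_\pi,S_0,S_1)\le r.$$
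Let $\mathcal P(d,r)$ be the union of $\mathcal P(\mathbf S)$ over $\mathcal C(d,r)$. Let $\theta(d,r)$ be the exponent (4) with $w=d$ and $k=\min(d,r)$.

**Remark 1.** The subspace $S_\pi\cap S_0\cap S_1$ need not be a valid adjustment set. If $\pi$ depends on $x_1$, both prognostic scores depend on $x_2$, and $X_1$ and $X_2$ are dependent, then $r=0$ but the unadjusted comparison is generally biased.

### 2.3 Imputation and estimation

Let $\theta$ be $\theta(\mathbf S)$ when the configuration is known and $\theta(d,r)$ otherwise. Put
$$\ell=\log n,\qquad\epsilon=n^{-\theta},\qquad\lambda=\ell^{-5/\min(\alpha,1)},\qquad h=\lambda\epsilon^{1/\gamma}.$$
Let $K$ be a higher-order kernel on $\mathbb R^p$, and write $K_b=b^{-p}K(\cdot/b)$. The kernel and the remaining tuning choices are specified in Conditions A1–A3 of §S1.

We identify a signed measure, or its density, with its convolution operator. Products are therefore convolutions, and they commute. With $U$ uniform on $\mathbb B_1$, let $M_S$ be the law of $\lambda Q_SU$. It averages over directions orthogonal to $S$ and fixes every function carried by $S$. Write $M_\pi,M_0,M_1,M_\tau$ for the operators of a configuration, and put $N_a=I-M_a$.

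Let $\Delta_0=K_\lambda$ and $\Delta_i=K_{2^{-i}\lambda}-K_{2^{1-i}\lambda}$ for $i\ge1$. Let $\Lambda=\{(i,j):i,j\ge0,\ 2^{-\alpha i-\beta j}\ge\epsilon\}$. Define
$$\Phi_{\mathbf S}=M_\tau(I-N_0N_1),\qquad\Gamma_{\mathbf S}=\sum_{(i,j)\in\Lambda}(\Delta_iM_\pi)\otimes(\Delta_jM_0M_1)+I\otimes(K_hM_\tau M_0N_1).$$
The first operator reproduces $\tau$. The second acts on $\mathbb R^{2p}$ and nearly reproduces $(\pi\otimes\mu_0)(y,z)=\pi(y)\mu_0(z)$.

A *filter* $\mathcal F=(\phi_0,\phi_1,\phi_2,\Gamma)$ consists of three kernels on $\mathbb R^p$ and a finite sum $\Gamma$ of tensor products. Put $\phi=\phi_0+\phi_1+\phi_2$. The second-order kernel $\mathcal K(y,z)$ of the filter is a sum over the terms of $\Gamma$. A term $k_1\otimes k_2$ contributes $\int\phi_2(v)k_1(y-v)k_2(z-v)\,dv$, and a term $I\otimes k_2$ contributes $\phi_2(y)k_2(z-y)$. Hence, for bounded $H$,
$$(\mathcal K*H)(x,x)=\int\phi_2(v)(\Gamma H)(x-v,x-v)\,dv.\tag{7}$$

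For one configuration and for a pair of configurations, we use the filters
$$\mathcal F(\mathbf S)=(K_hM_\tau M_1N_0,\ K_hM_\tau M_0N_1,\ K_hM_\tau M_0M_1,\ \Gamma_{\mathbf S}),$$
$$\mathcal F(\mathbf S,\mathbf S')=(0,\ 0,\ K_h(\Phi_{\mathbf S}\vee\Phi_{\mathbf S'}),\ \Gamma_{\mathbf S}\vee\Gamma_{\mathbf S'}),$$
where $B\vee B'=B+B'-BB'$. The estimator is built in four steps.

**Step 1.** Split the sample into $2J+1$ groups, each consisting of $J+1$ blocks of size $m$. Within a group, let $\hat f_l$ be the density estimator with kernel $K_b$ computed from block $l$. Set
$$\omega_0=0,\qquad\omega_l=\omega_{l-1}+\frac{1-\omega_{l-1}\hat f_l}{2L}\quad(l=1,\dots,J),\qquad\hat{\mathbb P}g=\frac1m\sum_{i\in\text{last block}}\omega_J(X_i)g(O_i).$$
The weight $\omega_J$ estimates $1/f$. The groups give independent functionals $\hat{\mathbb P}_0$ and $\hat{\mathbb P}_s,\hat{\mathbb P}'_s$ $(s=1,\dots,J)$. Let $\hat\pi(x)$ be $\hat{\mathbb P}_0\{K_\lambda(x-X)A\}$, truncated to $[1/L,1-1/L]$.

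**Step 2.** At stage $s$, given the current estimate $t=t_{s-1}$ of $\tau$, impute the potential outcomes by
$$\hat Y_0=Y-At(X),\qquad\hat Y_1=Y+(1-A)t(X).$$
For a filter $\mathcal F$ and a point $x$, write $\hat\pi=\hat\pi(x)$ and compute
$$\begin{aligned}T_{\mathcal F}(x)=\phi*t(x)&+\hat{\mathbb P}_s\left\{\frac{\phi_0(x-X)\hat Y_0}{\hat\pi}-\frac{\phi_1(x-X)\hat Y_1}{1-\hat\pi}+\frac{\phi_2(x-X)(A-\hat\pi)\hat Y_0}{\hat\pi(1-\hat\pi)}\right\}\\&-\hat{\mathbb P}_s\hat{\mathbb P}'_s\left\{\frac{\mathcal K(x-X,x-X')(A-\hat\pi)\hat Y_0'}{\hat\pi(1-\hat\pi)}\right\},\end{aligned}$$
where $\hat{\mathbb P}'_s$ acts on the primed observation.

**Step 3.** At each point $x$ of a fine grid, set $t_s(x)=T_{\mathcal F(\mathbf S)}(x)$ if $\mathbf S$ is known. Otherwise set
$$t_s(x)=\min_{\mathbf S\in\mathcal C_n}\max_{\mathbf S'\in\mathcal C_n}T_{\mathcal F(\mathbf S,\mathbf S')}(x),$$
where $\mathcal C_n$ is a fine net of $\mathcal C(d,r)$. Truncate $t_s$ to $[-2,2]$ and extend it by its value at the nearest grid point.

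**Step 4.** Starting from $t_0=0$, run Steps 2 and 3 for $s=1,\dots,J$. Return $\hat\tau=t_J$.

**Remark 2.** Several ingredients are borrowed. The factor $A-\hat\pi$ is the residual of Robinson (1988) and Nie and Wager (2021). Hyperbolic truncations such as $\Lambda$ appear in Robins et al. (2008). Goldenshluger and Lepski (2009) used commuting kernels for structural adaptation. Estimating over a union of models through pairwise estimators follows Cai and Low (2004) and Juditsky and Nemirovski (2020).

### 2.4 Inference

Our first theorem gives the rate for every configuration.

**Theorem 1.** *Let $\mathbf S$ be any configuration, and suppose that $\kappa\ge p\,\theta(\mathbf S)$. Then $\mathcal P(\mathbf S)$ has minimax exponent $\theta(\mathbf S)$, attained by $\hat\tau$. The lower bound holds even if $Y$ is binary and $X$ is known to be uniform on $\mathbb B_2$.*

The second theorem removes all knowledge of the subspaces except the bounds $d$ and $r$.

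**Theorem 2.** *Let $0\le d,r\le p$ and $0<\sigma\le1$, and suppose that $\kappa\ge p\,\theta(d,r)$. Then $\mathcal P(d,r)$ has minimax exponent $\theta(d,r)$, attained by $\hat\tau$.*

Since $\theta\le1/2$, the condition $\kappa\ge p/2$ suffices in both theorems.

**Remark 3.** Theorem 2 also settles a model with no condition on angles. Assume only that $\tau$ has at most $d$ indices and that at least one of $\pi,\mu_0,\mu_1$, we do not know which, has at most $r$. By (6) this model lies in $\mathcal P(d,r)$. It contains the submodel used for the lower bound in §S3.2. Its exponent is therefore $\theta(d,r)$.

**Remark 4.** The proofs show that $\hat\tau\pm(\log n)^Cn^{-\theta}$ covers $\tau$ on $\mathbb B_1$ with probability at least $1-1/n$, uniformly over the model, for large $n$. The hypotheses in the lower bounds can be made arbitrarily close in total variation. Hence an interval for $\tau(0)$ that is uniformly valid at a fixed level above $1/2$ has maximal expected length at least $cn^{-\theta}$. The band thus has optimal width up to logarithms.

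The last theorem concerns selection of the structure from the data.

**Theorem 3.** *Suppose that $\kappa\ge p/2$.*

*(a) If $d_1\le\dots\le d_M$ and $r_1\le\dots\le r_M$, a single estimator attains the exponent $\theta(d_j,r_j)$ on $\mathcal P(d_j,r_j)$ for every $j$.*

*Now let $\alpha=\beta$, $1\le d\le r$ and $\rho(r,d,d)>2+2d/\gamma$.*

*(b) Let $V\subseteq R$ be subspaces of dimensions $d$ and $r$. Put $\mathbf S_{\rm I}=(\{0\},\{0\},V,V)$ and $\mathbf S_{\rm II}=(R,R,R,\{0\})$. The models $\mathcal P(\mathbf S_{\rm I})$ and $\mathcal P(\mathbf S_{\rm II})$ have exponents $\theta(d,0)$ and $\theta(0,r)$. Their union has exponent $\theta(d,r)$, which is strictly smaller than both. In particular, no estimator attains the minimax exponents of both $\mathcal P(d,0)$ and $\mathcal P(0,r)$.*

*(c) Let $\mathbf S$ be any configuration with these values of $d$ and $r$ in (2). If $\mathbf S$ is known only up to an orthogonal transformation of $\mathbb R^p$, the minimax exponent is $\theta(d,r)$. This is strictly smaller than $\theta(\mathbf S)$ exactly when $w<d$.*

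**Remark 5.** Huang and Yang (2020) found that estimating the subspaces is free to first order. Their statement concerns a fixed smooth law with nonsingular information for the index coefficients. Part (c) shows that it has no uniform counterpart under rough confounding.

## 3 Examples

**Example 1.** In the simulation model M1 of Huang and Yang (2020), $\mu_0$ depends on $x_1-x_2$ and $\mu_1$ on $2x_1+x_3$. Both $\pi$ and $\tau$ depend on $x_1+x_2+x_3$. Although $\dim S_\tau=1$, we have $d=r=0$. The exponent for this configuration is $1/2$ for all $\alpha,\beta>0$, whether or not the directions are known. The reason is classical: an identity among three ridge functions with distinct directions is a Pexider equation, whose continuous solutions are affine. The first term of (3) is the general form of this gain.

**Example 2.** Let $p=20$, $\alpha=\beta=1/2$ and $\gamma=2$. Consider the configuration of
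$$\mu_a(x)=g(x_1,\dots,x_{10})+g_a(x_{19+a}),$$
with $\dim S_\pi=10$. Then $\dim S_0=\dim S_1=11$ and $\dim S_\tau=2$, while $d=1$ and $w=0$. The position of $S_\pi$ determines $r$, which is zero for generic $S_\pi$. The exponents are as follows.

| | $r\le2$ | $r=3$ | $r=10$ |
|---|---|---|---|
| Known subspaces, $\theta(\mathbf S)$ | $2/5$ | $2/5$ | $1/6$ |
| Unknown subspaces, $\theta(1,r)$ | $2/5$ | $4/11$ | $4/25$ |

The structural dimensions are the same in every column. For comparison, the exponent in (1) is $1/16$, and that for estimating $\pi$ is $1/22$. A bivariate kernel regression of the unobservable $Y(1)-Y(0)$ on the true indices of $\tau$ has exponent $1/3$.

## 4 Discussion

Several questions remain open. First, we have not identified the logarithmic factors or a limiting distribution, and the estimator uses the smoothness exponents and $L$. Its search over a net establishes attainability but is not a practical algorithm. Second, we do not claim that $\kappa\ge p\theta$ is minimal, although the results of Hou and Li (2026) show that regularity of the density cannot simply be dropped. Third, Theorem 3(b)–(c) assumes $\alpha=\beta$ and $d\le r$. The exponent for a configuration known up to rotation is in general only shown to lie between $\theta(d,r)$ and $\theta(\mathbf S)$.

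# Supplementary material

Notation and conditions are collected in §S1 and five lemmas in §S2. The theorems are proved in §S3.

## S1 Additional Notation and Regularity Conditions

The Hölder norm of order $s$ is the largest of the suprema of the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of that order. We write $\|\cdot\|_1$ for total variation or $L_1$ norm. Let $u_\delta$ be the uniform density on $\mathbb B_\delta$. Let $M_S^\delta$ be the law of $\delta Q_SU$, so that $M_S=M_S^\lambda$. Put
$$\mathbb Lg=\int\mathrm E\{g(O)\mid X=x\}\,dx,\qquad\mathcal D=\mathbb B_{7/4}.$$

Constants $c,C$ may depend on $p,\alpha,\beta,\gamma,\kappa,L,\sigma,K$. For a known configuration they may also depend on $\mathbf S$, and we then take $\sigma$ so small that each $\dim_\sigma$ used is the dimension of the corresponding intersection.

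We write $a\preceq b$ for $a\le C\ell^Cb$. An event is *likely* if its complement has probability at most $C\exp(-c\ell^2)$. An intersection of polynomially many likely events with common constants is likely. Throughout, $n$ is large. Every kernel in a filter is supported within distance $C\lambda\to0$ of the origin, so no convolution below reaches the boundary of $\mathbb B_2$.

The estimator uses the following choices.

- **A1.** $K$ is symmetric, Lipschitz, supported in $\mathbb B_1$ and integrates to one. Its moments of orders $1,\dots,\lceil\max(\alpha,\gamma,\kappa)\rceil$ vanish.
- **A2.** $J=\lceil2L^2\ell\rceil$, $m=\lfloor n/\{(2J+1)(J+1)\}\rfloor$ and $b=(\ell^2/m)^{1/p}$.
- **A3.** Let $\eta=n^{-1/\min(\alpha,\beta,1)}$. The grid at stage $s$ is an $\eta$-net of $\mathbb B^{(s)}=\mathbb B_{3/2-s/(2J)}$. The set $\mathcal C_n\subseteq\mathcal C(d,r)$ is an $\eta$-net for the largest operator-norm distance between corresponding projections. All nets have cardinality polynomial in $n$.

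By A1 and Taylor's theorem, $|K_\delta*g-g|\le C\delta^s$ for each function $g$ of order $s$ in Assumption 3.

## S2 Preliminary Lemmas

The first lemma shows that the weighted averages of Step 1 behave as if the design were uniform.

**Lemma S1.** *Suppose that $\kappa\ge p\theta$. Let $g$ be nonrandom.*

*(i) Suppose that $|g(O)|\le G(X)$, where $G$ vanishes off $\mathcal D$, $\|G\|_1\le G_1$ and $\|G\|_\infty\le G_\infty$. It is likely that*
$$|\hat{\mathbb P}g-\mathbb Lg|\preceq G_1\epsilon+(G_1G_\infty/n)^{1/2}+G_\infty/n.$$
*The bound is $\preceq\epsilon$ when $G_1\preceq1$ and $G_\infty\preceq n\epsilon^2$.*

*(ii) Suppose that $|g(O,O')|\le G(X,X')$, where $G$ vanishes off $\mathcal D^2$ and*
$$\|G\|_1\preceq1,\qquad\sup_x\int\{G(x,x')+G(x',x)\}\,dx'\preceq n\epsilon^2,\qquad\|G\|_\infty\preceq n^2\epsilon^2.$$
*For independent $\hat{\mathbb P},\hat{\mathbb P}'$ it is likely that $|\hat{\mathbb P}\hat{\mathbb P}'g-\mathbb L\mathbb L'g|\preceq\epsilon$.*

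*Proof.* (i) On $\mathcal D$, $|\mathrm E\hat f_l-f|\le Cb^\kappa\preceq n^{-\kappa/p}\le\epsilon$. Since $mb^p=\ell^2$ and $K$ is Lipschitz, Bernstein's inequality on a polynomial grid makes it likely that $1/(2L)\le\hat f_l\le2L$ on $\mathcal D$ for all $l$. If these bounds hold up to index $l$, induction gives $0\le\omega_l\le2L$ on $\mathcal D$.

With $c_0=1/(2L)$, the recursion in Step 1 is
$$1-f\omega_l=(1-c_0f)(1-f\omega_{l-1})+c_0f\omega_{l-1}(\hat f_l-f).$$
Therefore
$$1-f\omega_J=(1-c_0f)^J+\sum_{l=1}^J(1-c_0f)^{J-l}c_0f\omega_{l-1}(\hat f_l-f).$$
Multiply by $\bar g(x)=\mathrm E(g\mid X=x)$ and integrate. By A2, the first term contributes at most $G_1/n$.

The $l$th summand gives $\int\Psi_l(\hat f_l-f)$, where $\Psi_l$ depends only on earlier blocks and $|\Psi_l|\le CG$ on a likely event determined by them. Given those blocks, its mean is at most $CG_1b^\kappa$ in absolute value. Its random part is the centred average of $m$ independent variables $(K_b*\Psi_l)(X_i)$. These are bounded by $CG_\infty$ and have second moment at most $CG_1G_\infty$. Bernstein's inequality, with $m\ge cn/\ell^2$, gives the stated bound for $|\int\bar gf\omega_J-\mathbb Lg|$.

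Given $\omega_J$, the average $\hat{\mathbb P}g$ has mean $\int\bar gf\omega_J$. One more application of Bernstein's inequality proves (i).

(ii) Put $G^*(x)=\hat{\mathbb P}'G(x,X')$ and $g^*(o)=\hat{\mathbb P}'g(o,O')$. When the weights lie in $[0,2L]$, we have $|g^*|\le G^*\preceq n^2$. By (i), it is likely that $\int G^*\preceq1$. For each fixed $x$, it is likely that $G^*(x)\preceq n\epsilon^2$.

Let $\mathcal N\subseteq\mathcal D$ be the set where this last bound fails. By Fubini's theorem and Markov's inequality, it is likely that $\mathcal N$ has volume at most $\exp(-c\ell^2)$. It is then likely to contain no observation from the unprimed group. Apply (i) to $g^*1(X\notin\mathcal N)$, conditionally on the primed group. This gives $|\hat{\mathbb P}g^*-\mathbb Lg^*|\preceq\epsilon$.

Finally, $\mathbb Lg^*=\hat{\mathbb P}'\{\mathbb Lg(\cdot,O')\}$, and (i) applies with envelope $\int G(x,\cdot)\,dx$. ∎

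The next lemma is where intersections enter.

**Lemma S2.** *Let $j\le3$, $\dim_\sigma(V_1,\dots,V_j)\le q\le p$ and $\lambda_1,\dots,\lambda_j\ge\lambda$. For every $\delta>0$,*
$$\|u_\delta M_{V_1}^{\lambda_1}\cdots M_{V_j}^{\lambda_j}\|_\infty\preceq\delta^{-q}.$$

*Proof.* Let $\mathsf Q=(\lambda_1Q_{V_1},\dots,\lambda_jQ_{V_j})$, and let $\mathsf U$ stack $j$ independent copies of $U$. The function in question equals $C\delta^{-p}\mathrm{pr}(|\mathsf Q\mathsf U-x|\le\delta)$ at $x$.

Since $\mathsf Q\mathsf Q^{\rm T}\ge\lambda^2\sum_iQ_{V_i}$, at least $p-q$ singular values of $\mathsf Q$ are at least $\lambda\sigma^{1/2}$. The event confines the projection of $\mathsf U$ on the corresponding $p-q$ right singular vectors to a ball of radius $\delta/(\lambda\sigma^{1/2})$. That projection has a bounded density. The probability is therefore at most $C(\delta/\lambda)^{p-q}$, and $1/\lambda\preceq1$. ∎

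We turn to the bias. Call a filter *valid* for a law if, for every constant $\pi_0\in[0,1]$ and $H=(\pi-\pi_0)\otimes\mu_0$,
$$\phi_0*\mu_0=\phi_1*\mu_1=0,\quad|\phi*\tau-\tau|\preceq\epsilon\quad\text{on }\mathcal D,\qquad|\Gamma H-H|\preceq\epsilon\quad\text{on }\mathcal D^2.$$

**Lemma S3.** *The filter $\mathcal F(\mathbf S)$ is valid for every law in $\mathcal P(\mathbf S)$. For every law in $\mathcal P(d,r)$, there is $\tilde{\mathbf S}\in\mathcal C_n$ such that $\mathcal F(\tilde{\mathbf S},\mathbf S')=\mathcal F(\mathbf S',\tilde{\mathbf S})$ is valid for all $\mathbf S'\in\mathcal C_n$.*

*Proof.* Let the law belong to $\mathcal P(\mathbf S)$. Then $N_0\mu_0=N_1\mu_1=0$, so $N_0N_1\tau=0$ and $\Phi_{\mathbf S}\tau=\tau$. For $\mathcal F(\mathbf S)$ this gives $\phi_a*\mu_a=0$. It also gives $|\phi*\tau-\tau|\le Ch^\gamma\le C\epsilon$, because $\phi=K_h\Phi_{\mathbf S}$.

Next, $|\Delta_i(\pi-\pi_0)|\le C2^{-\alpha i}$ and $|\Delta_j\mu_0|\le C2^{-\beta j}$. The two series telescope to $\pi-\pi_0$ and $\mu_0$. Moreover,
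$$\sum_{(i,j)\notin\Lambda}2^{-\alpha i-\beta j}\le C\ell\epsilon.$$
Since $M_\pi\pi=\pi$ and $M_0\mu_0=\mu_0$, the sum over $\Lambda$ in $\Gamma_{\mathbf S}$ maps $H$ to $(\pi-\pi_0)\otimes M_1\mu_0+O(\ell\epsilon)$.

The function $N_1\mu_0=-N_1\tau$ is fixed by both $M_0$ and $M_\tau$. Hence
$$K_hM_\tau M_0N_1\mu_0=-N_1K_h\tau=N_1\mu_0+O(\epsilon).$$
As $M_1+N_1=I$, we obtain $|\Gamma_{\mathbf S}H-H|\le C\ell\epsilon$. This proves the first claim.

For the second, choose $\tilde{\mathbf S}\in\mathcal C_n$ within $\eta$ of a true configuration $\mathbf S$. For corresponding subspaces and $g\in\{\pi-\pi_0,\mu_0,\tau\}$, Hölder continuity gives $|(M_{\tilde S}-M_S)g|\le C/n$. Replace the factors one at a time, using commutativity to let each difference act first. Since $|\Lambda|\le C\ell^2$, both $|\Phi_{\tilde{\mathbf S}}\tau-\tau|$ and $|\Gamma_{\tilde{\mathbf S}}H-H|$ are $\preceq\epsilon$. The claim follows from
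$$I-B\vee B'=(I-B')(I-B),\qquad\|\Phi_{\mathbf S'}\|_1\le3,\qquad\|\Gamma_{\mathbf S'}\|_1\le C\ell^2.\qquad∎$$

The following bounds control the variance. They hold whether or not the filter is valid.

**Lemma S4.** *Every filter used in Step 3 satisfies, for $i=0,1,2$,*
$$\|\phi_i\|_1\le C,\qquad\|\phi_i\|_\infty\preceq n\epsilon^2,\qquad\|\mathcal K\|_1\le C\ell^4,\qquad\|\mathcal K\|_\infty\preceq n^2\epsilon^2.$$
*The integral of $|\mathcal K|$ over either argument is $\preceq n\epsilon^2$, uniformly in the other.*

*Proof.* Let $\rho=\rho(r,w,k)$ for a known configuration and $\rho=\rho(r,d,d)$ otherwise. We first note that
$$\epsilon^{-d/\gamma}\le n\epsilon^2,\qquad\epsilon^{-\rho}\le n^2\epsilon^2.\tag{S1}$$
This is the definition of $\theta$, except in the unknown case with $r<d$, where $\theta(d,r)$ uses $k=r$. In that case, if $\gamma\ge\alpha+\beta$, then $\rho$ does not depend on $k$. If $\gamma<\alpha+\beta$, then (5) gives $\rho\le2d/\gamma$, and the second inequality follows from the first.

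Each $\phi_i$ is a sum of boundedly many terms $\pm K_hM_\tau M_a\nu$. Here $\nu$ is a probability measure, and $M_\tau$ and $M_a$ come from the same configuration. Since $|K_h|\le Cu_h$, Lemma S2 gives
$$\|\phi_i\|_1\le C,\qquad\|\phi_i\|_\infty\preceq h^{-d}\preceq n\epsilon^2,\qquad\|u_\delta*|\phi_i|\|_\infty\preceq\max(\delta,h)^{-d}.\tag{S2}$$
The measure $\Gamma$ is a sum of at most $C\ell^4$ tensor products of bounded total variation. This proves the bounds on the integrals of $|\mathcal K|$.

It remains to bound $\|\mathcal K\|_\infty$. Multiplying $\Gamma_{\mathbf S}$ by $\Gamma_{\mathbf S'}$ convolves its kernel with $\Gamma_{\mathbf S'}$, which costs a factor $C\ell^2$. It is therefore enough to treat each term of a single $\Gamma_{\mathbf S}$. The last term gives
$$|\phi_2(y)(K_hM_\tau M_0N_1)(z-y)|\preceq h^{-2d}\preceq n^2\epsilon^2.$$

Consider the term $\mathcal K_{ij}$ with $k_1=\Delta_iM_\pi$ and $k_2=\Delta_jM_0M_1$. Put $\delta_i=2^{1-i}\lambda$, so that $|\Delta_i|\le Cu_{\delta_i}$. Let $\delta_-=\min(\delta_i,\delta_j)$ and $\delta_+=\max(\delta_i,\delta_j)$, and define
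$$\bar k_1=u_{2\delta_i}M_\pi^{4\lambda},\qquad\bar k_2=u_{3\delta_j}M_0M_1,\qquad\nu=u_{\delta_-}M_\pi^{\delta_j/2}.$$
A point $v'$ in the support of $\nu$ has the form $v_1+v_2$, where $|v_1|\le\delta_-$, $v_2\in S_\pi^\perp$ and $|v_2|\le\delta_j/2\le\lambda$. We have $u_{\delta_i}(x)\le Cu_{2\delta_i}(x-v_1)$ and $u_{\delta_j}(x)\le Cu_{3\delta_j}(x-v')$. Also, $M_\pi$ is at most $C$ times the translate of $M_\pi^{4\lambda}$ by $v_2$. This holds because the density of $Q_{S_\pi}U$ on $S_\pi^\perp$ is bounded above, and is bounded below on the ball of radius $1/2$. Consequently,
$$|k_1(x)|\le C\bar k_1(x-v'),\qquad|k_2(x)|\le C\bar k_2(x-v').$$
Insert these bounds into $\mathcal K_{ij}$ and average over $v'\sim\nu$. By symmetry of $\bar k_1,\bar k_2$ and Lemma S2,
$$\|\mathcal K_{ij}\|_\infty\le C\|\bar k_1*\bar k_2\|_\infty\|\nu*|\phi_2|\|_\infty\preceq\delta_+^{-r}\|\nu*|\phi_2|\|_\infty.$$

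We claim that
$$\|\nu*|\phi_2|\|_\infty\preceq\max(\delta_-,h)^{-k}\max(\delta_j,h)^{-(w-k)},\tag{S3}$$
where $w=k=d$ in the unknown case. In that case (S3) follows from (S2).

In the known case, put $W=S_\tau\cap S_0\cap S_1$ and $\zeta=\max(\delta_-,h)$. The left side of (S3) is at most $C\|M_\pi^{\delta_j/2}u_\zeta M_\tau M_0M_1\|_\infty$. By Lemma S2, $u_\zeta M_\tau M_0M_1\preceq\zeta^{-w}$, and this function vanishes unless $|P_Wx|\le\zeta$. The map $P_WQ_{S_\pi}$ has rank $w-k$, since its transpose has kernel $W^\perp\oplus(W\cap S_\pi)$. Therefore
$$\sup_x\mathrm{pr}\{|P_W(x-\delta_jQ_{S_\pi}U/2)|\le\zeta\}\le C\min(1,\zeta/\delta_j)^{w-k},$$
which proves (S3).

Finally, write $2^{-i}=\epsilon^{s_1}$ and $2^{-j}=\epsilon^{s_2}$. The bounds above give $\|\mathcal K_{ij}\|_\infty\preceq\epsilon^{-F(s_1,s_2)}$. For $(i,j)\in\Lambda$ we have $\alpha s_1+\beta s_2\le1$. Since $F$ is nondecreasing in each argument, $F(s_1,s_2)\le\rho$, and (S1) completes the proof. ∎

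The last lemma supplies the lower bounds. Hiding an effect in randomly signed nuisance perturbations is the method of Robins et al. (2009) and Kennedy et al. (2024). Here the perturbations must lie in different subspaces and may have different scales.

Let $X$ be uniform on $\mathbb B_2$, and let $r\ge1$. Fix a surjective linear map
$$x\mapsto(x^{(1)},x^{(2)},x^{(3)})\in\mathbb R^k\times\mathbb R^{r-k}\times\mathbb R^{w-k}.$$
Choose a smooth $\psi$ supported in $(-1,1)^r$ with $\sum_{j\in\mathbb Z^r}\psi^2(\cdot-j)=1$. With independent uniform signs $\xi_j$, put
$$Z(x)=\sum_j\xi_j\psi\{(x^{(1)},x^{(2)})/\delta-j\}.$$
Then $|Z|\le2^r$, $\mathrm EZ(x)=0$ and $\mathrm EZ^2(x)=1$.

In any dimension, let $\varphi$ be a smooth function with values in $[0,1]$, supported in the unit ball, with $\varphi(0)=1$. In dimension zero, $\varphi=1$. Put
$$g_1(x)=a_1\varphi(x^{(1)}/h_1),\qquad g_2(x)=a_2\varphi(x^{(1)}/h_2)\varphi(x^{(3)}/h_2).$$
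Let $\tilde A=2A-1$ and $Y\in\{-1,1\}$. Given $X$ and the signs, let $(\tilde A,Y)$ have probability mass function $D^+/4$ or $D^-/4$, where
$$D^\pm=(1+g_1Z\tilde A)\{1\pm Yg_2(Z-g_1\tilde A)\}.\tag{S4}$$
When $g_1=g_2=g$, we also consider the pair
$$D^+=1+Yg^2(1+\tilde A),\qquad D^-=(1+gZ\tilde A)\{1+Y(g^2+gZ)\}.\tag{S5}$$

**Lemma S5.** *Suppose that $a_1$, $a_2$ and $n\delta^r$ are below a sufficiently small constant. For either pair, the two laws of the sample, averaged over the signs, have squared Hellinger distance at most*
$$Cn^2a_1^2a_2^2\,\delta^r\,h_2^{w-k}\min(h_1,h_2)^k.$$

*Proof.* The covariates have the same law under both hypotheses, so we condition on them. Join two observations when their vectors $(X^{(1)},X^{(2)})$ are within $2\delta$ in maximum norm. Distinct connected components involve disjoint sets of signs. Relative to the uniform law, each conditional density is thus a product, over components $\mathcal I$, of
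$$D_{\mathcal I}^\pm=\mathrm E_\xi\prod_{i\in\mathcal I}D^\pm(O_i)\ge2^{-|\mathcal I|}.$$
For a singleton the two factors agree. They equal $1$ under (S4) and $1+Yg^2(1+\tilde A)$ under (S5).

For a larger component, regard the values $g_1(X_i)$ and $g_2(X_i)$ as free variables. Then $D^+_{\mathcal I}-D^-_{\mathcal I}$ is a polynomial whose coefficients have absolute sum at most $C^{|\mathcal I|}$. Under (S4) it vanishes when all the $g_2(X_i)$ vanish. By the symmetry $\xi\mapsto-\xi$, it also vanishes when all the $g_1(X_i)$ vanish. Every monomial therefore contains a variable of each kind. Under (S5) it is a polynomial in the $g(X_i)$ with no constant or linear term, because $\mathrm EZ=0$. In both cases,
$$|D^+_{\mathcal I}-D^-_{\mathcal I}|\le C^{|\mathcal I|}\max_{i\in\mathcal I}g_1(X_i)\max_{j\in\mathcal I}g_2(X_j).$$
Squared Hellinger distance is subadditive over products. Conditionally on the covariates, it is at most
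$$a_1^2a_2^2\sum_{\mathcal I:|\mathcal I|\ge2}C^{|\mathcal I|}\,1\{g_1(X_i)g_2(X_j)\ne0\text{ for some }i,j\in\mathcal I\}.$$

For a fixed set of $l$ observations, there are $l^2$ choices of $(i,j)$ and $l^{l-2}$ spanning trees. Root the tree at $i$ if $h_1\le h_2$, and at $j$ otherwise. We bound the probability that all its edges are present and $g_1(X_i)g_2(X_j)\ne0$. The vector $(X^{(1)},X^{(2)},X^{(3)})$ has bounded density and bounded support. Integrating $X_j^{(3)}$ gives a factor $Ch_2^{w-k}$. Integrating from the leaves gives $C\delta^r$ for each vertex other than the root. The root gives $C\min(h_1,h_2)^k$.

Since $\binom nl l^l\le(en)^l$, the expected distance is at most
$$Cna_1^2a_2^2h_2^{w-k}\min(h_1,h_2)^k\sum_{l\ge2}(Cn\delta^r)^{l-1}.$$
Summing the geometric series proves the lemma. ∎

## S3 Proofs of Theorems 1–3

### S3.1 Upper bounds in Theorems 1 and 2

By Lemma S1(i), it is likely that $|\hat\pi(x)-\pi(x)|\le C\ell^{-5}$ at all grid points. Fix such a point $x$, and put $q(\cdot)=\pi(\cdot)-\hat\pi(x)$. By the choice of $\lambda$, $|q|\le C\ell^{-5}$ within distance $C\lambda$ of $x$.

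At stage $s$, condition on $\hat\pi$ and $t=t_{s-1}$, which are independent of $\hat{\mathbb P}_s$ and $\hat{\mathbb P}'_s$. Let $\bar T_{\mathcal F}$ be $T_{\mathcal F}$ with these functionals replaced by $\mathbb L$ and $\mathbb L'$. By Lemmas S1 and S4, it is likely that $|T_{\mathcal F}-\bar T_{\mathcal F}|\preceq\epsilon$ for all grid points and all filters used.

With $e=\tau-t$, direct calculation gives
$$\mathrm E(\hat Y_0\mid X)=\mu_0+\pi e,\qquad\mathrm E(\hat Y_1\mid X)=\mu_1-(1-\pi)e,$$
$$\mathrm E\{(A-\hat\pi)\hat Y_0\mid X\}=q\mu_0+(1-\hat\pi)\pi e.$$
Let $\mathcal F$ be valid, and put $H=q\otimes\mu_0$. Using $\phi_a*\mu_a=0$ and (7), we obtain
$$\begin{aligned}\bar T_{\mathcal F}(x)=\phi*\tau(x)&+\frac{(\phi_0+\phi_2)*(qe)(x)}{\hat\pi}-\frac{\phi_1*(qe)(x)}{1-\hat\pi}-\frac{\{\mathcal K*(q\otimes\pi e)\}(x,x)}{\hat\pi(1-\hat\pi)}\\&+\frac{\int\phi_2(v)(H-\Gamma H)(x-v,x-v)\,dv}{\hat\pi(1-\hat\pi)}.\end{aligned}$$

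Let $e_s=\sup_{\mathbb B^{(s)}}|t_s-\tau|$. Since $C\lambda\le1/(2J)$, the display involves $e$ only on $\mathbb B^{(s-1)}$. By Lemma S4, the three terms containing $e$ are at most $C\ell^4\ell^{-5}e_{s-1}$ in total. Validity controls the remaining terms. Thus, for every valid filter,
$$|T_{\mathcal F}(x)-\tau(x)|\le C\ell^{-1}e_{s-1}+C\ell^C\epsilon.\tag{S6}$$

For a known configuration, Lemma S3 shows that (S6) applies to the value chosen in Step 3. For an unknown configuration, take $\tilde{\mathbf S}$ from that lemma. Then
$$\min_{\mathbf S}T_{\mathcal F(\mathbf S,\tilde{\mathbf S})}(x)\le\min_{\mathbf S}\max_{\mathbf S'}T_{\mathcal F(\mathbf S,\mathbf S')}(x)\le\max_{\mathbf S'}T_{\mathcal F(\tilde{\mathbf S},\mathbf S')}(x).$$
The outer expressions involve only valid filters, so the bound (S6) again applies.

Truncation does not increase the error, and extension from the grid adds at most $C/n$. It is therefore likely that
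$$e_s\le C\ell^{-1}e_{s-1}+C\ell^C\epsilon\qquad(s=1,\dots,J).$$
Since $e_0\le2$, $J\ge\ell$ and $\mathbb B^{(J)}=\mathbb B_1$, this gives $\sup_{\mathbb B_1}|\hat\tau-\tau|\preceq\epsilon$ on a likely event. The loss never exceeds $4$, so the bound also holds in expectation. ∎

### S3.2 Lower bounds in Theorems 1 and 2

We use Le Cam's inequality in the following form. Suppose that $\tau(0)$ is constant under each of two priors on the model, and that the two values differ by $\Delta$. If the two mixture laws of the sample have total variation distance at most $1/2$, the minimax risk is at least $\Delta/4$.

We also use a standard scaling bound. If the derivatives of each order $j\le\lceil s\rceil$ of a function are bounded by $Ca\zeta^{-j}$, where $\zeta\le1$, then its Hölder norm of order $s$ is at most $Ca\zeta^{-s}$.

Fix $\mathbf S$. Let $X$ be uniform on $\mathbb B_2$, let $Y\in\{-1,1\}$, and put $\epsilon=n^{-\theta(\mathbf S)}$ and $\rho=\rho(r,w,k)$.

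Suppose first that $\rho\le2+2d/\gamma$, so that $n\epsilon^{2+d/\gamma}=1$. Choose $a$ such that $V=S_\tau\cap S_a$ has dimension $d$. Take
$$\pi=1/2,\qquad\mu_{1-a}=0,\qquad\mu_a(x)=\pm c\,\epsilon\,\varphi(P_Vx/\epsilon^{1/\gamma}).$$
For small $c$ both laws lie in $\mathcal P(\mathbf S)$. The Kullback–Leibler divergence between the samples is at most $Cc^2n\epsilon^{2+d/\gamma}=Cc^2$. The values of $\tau(0)$ differ by $2c\epsilon$, which gives the bound.

Suppose next that $\rho>2+2d/\gamma$, so that $n^2\epsilon^{2+\rho}=1$. Let $(s_1,s_2)$ attain the maximum in (4), and set
$$a_1=c\epsilon^{\alpha s_1},\qquad a_2=c\epsilon^{\beta s_2},\qquad\delta=\epsilon^{\min(s_1,s_2)},\qquad h_i=\epsilon^{\min(s_i,1/\gamma)}\quad(i=1,2).\tag{S7}$$
Because $w\le d$,
$$r\min(s_1,s_2)\ge\rho-d/\gamma>1+\rho/2.$$
Hence $r\ge1$ and $n\delta^r\to0$.

Put $R=S_\pi\cap S_0\cap S_1$ and $W=S_\tau\cap S_0\cap S_1$. Let $x^{(1)}$ list the inner products of $x$ with a basis of $R\cap W$. Let $x^{(2)}$ and $x^{(3)}$ list its inner products with vectors that complete this basis to bases of $R$ and $W$, respectively. All these vectors are linearly independent, so the resulting map is surjective.

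Under (S4),
$$\pi=(1+g_1Z)/2,\qquad\mu_a=\pm\{g_2Z-(2a-1)g_1g_2\},\qquad\tau=\mp2g_1g_2.$$
These functions are carried by $R\subseteq S_\pi$, by $R+W\subseteq S_0\cap S_1$, and by $W\subseteq S_\tau$, respectively. The scaling bound applies to $g_1Z$ with $\zeta=\epsilon^{s_1}$ and to $g_2Z$ with $\zeta=\epsilon^{s_2}$. It applies to $g_1g_2$, whose amplitude is $c^2\epsilon$, with $\zeta=\epsilon^{1/\gamma}$. Their Hölder norms of orders $\alpha$, $\beta$ and $\gamma$ are therefore at most $Cc$. As $\gamma\ge\beta$, every law in the two mixtures lies in $\mathcal P(\mathbf S)$ for small $c$.

Lemma S5 bounds the squared Hellinger distance by
$$Cc^4n^2\epsilon^{2+F(s_1,s_2)}=Cc^4.$$
The values of $\tau(0)$ differ by $4c^2\epsilon$. Taking $c$ small completes the proof of Theorem 1.

For Theorem 2, let $V_j$ be the span of the first $j$ coordinate vectors. By (6), the configuration $(V_r,\mathbb R^p,\mathbb R^p,V_d)$ belongs to $\mathcal C(d,r)$. It has $w=d$ and $k=\min(d,r)$, so the lower bound just proved has exponent $\theta(d,r)$. ∎

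### S3.3 Proof of Theorem 3

(a) We use the method of Lepski (1991). The models are nested, so their exponents are nonincreasing. Let $\hat\tau_j$ be the estimator for $\mathcal P(d_j,r_j)$. Let $\varepsilon_j=\ell^Cn^{-\theta(d_j,r_j)}$ be its likely error bound, with a common $C$. Select the smallest $j$ such that
$$\sup_{\mathbb B_1}|\hat\tau_j-\hat\tau_{j'}|\le2\varepsilon_{j'}\quad\text{for all }j'>j.$$
If the law lies in model $j_0$, it is likely that every $\hat\tau_j$ with $j\ge j_0$ meets its bound. The selected index is then at most $j_0$, and the error is at most $3\varepsilon_{j_0}$.

(b) When $\alpha=\beta$ and $w\le r$, the maximum in (4) is attained at $s_1=s_2=1/(2\alpha)$. Indeed, moving the two coordinates by $v$ in opposite directions lowers the first term of $F$ by $r|v|$ and raises the others by at most $w|v|$. Hence
$$\rho(r,w,k)=\frac r{2\alpha}+\frac w{\max(\gamma,2\alpha)}.\tag{S8}$$
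Theorem 1 gives the exponents of $\mathcal P(\mathbf S_{\rm I})$ and $\mathcal P(\mathbf S_{\rm II})$. By hypothesis,
$$\theta(d,r)=\frac2{2+\rho(r,d,d)}<\frac1{2+d/\gamma}=\theta(d,0).$$
Since $d\ge1$, (S8) also gives $\theta(d,r)<\theta(0,r)$.

By (6), $\mathbf S_{\rm I}\in\mathcal C(d,0)$ and $\mathbf S_{\rm II}\in\mathcal C(0,r)$. Both belong to $\mathcal C(d,r)$, so Theorem 2 gives the upper bound for the union.

For the lower bound, take $w=k=d$. Let $x^{(1)}$ be coordinates of $P_Vx$, and let $(x^{(1)},x^{(2)})$ be coordinates of $P_Rx$. Use (S7) with $\epsilon=n^{-\theta(d,r)}$ and $s_1=s_2=1/(2\alpha)$. Then $g_1=g_2=g$, and we may use the pair (S5). Under $D^+$,
$$\pi=1/2,\qquad\mu_0=0,\qquad\mu_1=\tau=2g^2.$$
Under $D^-$,
$$\pi=(1+gZ)/2,\qquad\mu_0=\mu_1=g^2+gZ,\qquad\tau=0.$$
By the Hölder bounds in §S3.2, these laws lie in $\mathcal P(\mathbf S_{\rm I})$ and $\mathcal P(\mathbf S_{\rm II})$, respectively. As before, $n\delta^r\to0$, and Lemma S5 bounds the squared Hellinger distance by $Cc^4$. The values of $\tau(0)$ differ by $2c^2\epsilon$. This proves (b).

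(c) Orthogonal transformations preserve $\dim_\sigma$. For small $\sigma$ the model therefore lies in $\mathcal P(d,r)$, which gives the upper bound.

After exchanging the treatment labels if necessary, assume that $\dim(S_\tau\cap S_1)=d$. Put $R=S_\pi\cap S_0\cap S_1$. Then $\mathcal P(\mathbf S)$ contains $\mathcal P(\mathbf S_{\rm II})$. Since $d\le r$, some orthogonal transformation maps $S_\tau\cap S_1$ onto a subspace $V\subseteq R$. The model of the transformed configuration contains $\mathcal P(\mathbf S_{\rm I})$. Part (b) now gives the lower bound. Finally, (4) and (S8) show that $\theta(\mathbf S)>\theta(d,r)$ exactly when $w<d$. ∎
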